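\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\newcommand{\X}{\mathcal X}
\newcommand{\QB}{\mathcal Q}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\EA}{\mathsf E_A}
\newcommand{\hP}{\hat P}
\newcommand{\hQ}{\hat Q}

\title{Attainable Error Exponents for Two-Sample Tests\\ with Arbitrary Ergodic Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For memoryless data, the optimal type II error exponent of two-sample testing is a scaled R\'enyi divergence $E^*$. We determine how much of this exponent can be kept when the type I error must vanish under each stationary ergodic null. The sample sizes are proportional, and the alternatives are the pairs of sources that are quasi-Bernoulli with a given constant, which include all memoryless pairs. A single test can guarantee the exponent $\theta(E^*)$ against these alternatives if and only if $\theta(r)\le r$ and one further condition holds. The condition is $\limsup_{r\to\infty}\theta(r)/r<1$ on a finite or countable alphabet, and boundedness of $\theta$ on an uncountable standard Borel alphabet. In particular, $E^*$ can be attained exactly up to any prescribed cap, and the cap cannot be removed even for binary memoryless alternatives. If the null is quasi-Bernoulli or polynomially mixing, the test needs neither a cap nor the constant. We also find the exact strong converse exponent over ergodic nulls.
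\end{abstract}

\section{Introduction}

Two independent sequences $X^n$ and $Y^m$ are drawn from unknown sources $P$ and $Q$. The two-sample problem is to decide between
\begin{equation}\label{eq:problem}
\begin{split}
H_0&: P=Q,\\
H_1&: P\ne Q.
\end{split}
\end{equation}
We take $n/(n+m)\to w\in(0,1)$ and compare tests by the exponential decay rate of the type II error, under an asymptotic constraint on the type I error.

For independent and identically distributed (i.i.d.) samples, the best exponent is known. Zhu, Chen, Chen and Yang \cite{zhu} found it and attained it with kernel tests on locally compact Polish spaces. Grootveld, Chen and Gandikota \cite{gcg} showed that a two-sample form of Hoeffding's test \cite{hoeffding} attains it on finite alphabets. They expressed it as $(1-w)D_w(P\|Q)$, where $D_w$ is the R\'enyi divergence, and proved an exponential strong converse. Also on finite alphabets, Harsha, Ravi and Koch \cite{harsha} obtained second-order terms, and Ramdas \cite{ramdas} attained the optimal Stein and Hoeffding exponents with a betting procedure. These optimality results are for memoryless sources.

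Sources with memory have been treated under structural assumptions on the null. Gutman \cite{gutman} and B.~Ryabko and Astola \cite{astola} gave tests for Markov sources of known order, and Nobel \cite{nobel} gave topological conditions under which two families of ergodic processes can be told apart. Without such assumptions there is a serious obstacle. The ergodic theorem has no rate, so no vanishing threshold on a distance between empirical distributions is safe. Indeed, D.~Ryabko \cite{ryabko} proved that \eqref{eq:problem} has no consistent test when both hypotheses range over all binary ergodic sources.

We show that restricting the alternatives is enough, and we find the exact cost in the exponent. The null may be \emph{any} stationary ergodic source on a standard Borel alphabet. The alternatives are pairs of quasi-Bernoulli sources with a given constant $C$, where $C=1$ is the i.i.d.\ case. Let $E^*$ be the scaled R\'enyi divergence rate of such a pair. Our main result, Theorem~\ref{thm:main}, is that one test can guarantee the exponent $\theta(E^*)$ if and only if $\theta(r)\le r$ for all $r$ and
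\[
\begin{cases}
\displaystyle\limsup_{r\to\infty}\theta(r)/r<1 &\text{for a finite or countable alphabet},\\[4pt]
\displaystyle\sup_r\theta(r)<\infty &\text{for an uncountable alphabet}.
\end{cases}
\]
So below any prescribed cap, the exponent of \cite{zhu,gcg} survives the removal of independence from the null, with no mixing condition in its place. As a first step, we attain $E^*$ against all quasi-Bernoulli pairs, without a cap, when the null is quasi-Bernoulli or polynomially mixing. Lastly, we prove that the strong converse exponent over ergodic nulls at a rate $r>E^*$ is exactly $r-E^*$.

\section{Problem Formulation}

\subsection{Notation and Preliminaries}

Logarithms are natural. We write $\TV$ for total variation distance and $D$ for relative entropy, and we use the convexity, lower semicontinuity and data processing properties of $D$ freely. The alphabet $\X$ is a standard Borel space with at least two points, and ``countable'' includes finite. A \emph{source} is a stationary law $P$ on $\X^{\mathbb Z}$, and $P_\ell$ is the law of $\ell$ consecutive symbols.

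For $C\ge1$, a source is \emph{quasi-Bernoulli with constant $C$}, written $P\in\QB_C$, if
\begin{equation}\label{eq:qb}
C^{-1}P_\ell\otimes P_{\ell'}\le P_{\ell+\ell'}\le C\,P_\ell\otimes P_{\ell'}\qquad\text{for all }\ell,\ell'\ge1 .
\end{equation}
The class $\QB_1$ consists of all i.i.d.\ sources. The class $\QB_C$ contains every Markov chain whose transition density relative to its stationary law lies in $[1/C,C]$, and every hidden Markov source driven by such a chain. A finite-alphabet Markov chain of order $h$ with transition probabilities at least $\delta>0$ lies in $\QB_{\delta^{-h}}$.

Fix sets $B_1,B_2,\dots$ that generate the $\sigma$-field of $\X$, and let $\pi_j(x)=(1_{B_1}(x),\dots,1_{B_j}(x))\in\{0,1\}^j$. A superscript $[j]$ on a law means that $\pi_j$ is applied to each symbol. This preserves \eqref{eq:qb} and ergodicity.

For $P,Q\in\QB_C$, let $p_\ell,q_\ell$ be the densities of $P_\ell,Q_\ell$ relative to $(P_1+Q_1)^{\otimes\ell}$, and put
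\begin{equation}\label{eq:Estar}
Z_\ell=\int p_\ell^wq_\ell^{1-w},\qquad
E^*(P,Q)=\lim_{\ell\to\infty}\frac{-\ln Z_\ell}{\ell}=\lim_{\ell\to\infty}\frac{1-w}{\ell}D_w(P_\ell\|Q_\ell).
\end{equation}
By Lemma~\ref{lem:rate} the limit exists in $[0,\infty]$ and is positive for $P\ne Q$. For i.i.d.\ sources it equals $(1-w)D_w(P_1\|Q_1)$. When $Z_\ell>0$, the \emph{geometric mixture} $R_\ell$ is the law with density $p_\ell^wq_\ell^{1-w}/Z_\ell$.

We call a source $F$ \emph{regular} if there are $K,\kappa>0$ such that
\begin{equation}\label{eq:regular}
\Var_F\Big(\frac1b\sum_{i=1}^b 1\big\{X_{(i-1)k+1}^{ik}\in B\big\}\Big)\le Kb^{-\kappa}
\end{equation}
for all $b,k\ge1$ and all measurable $B\subseteq\X^k$. The strong mixing coefficient $a_F(t)$ is the supremum of $|F(B\cap B')-F(B)F(B')|$ over $B\in\sigma(X_{-\infty}^0)$ and $B'\in\sigma(X_t^\infty)$. Quasi-Bernoulli sources are regular, and so are sources whose coefficients $a_F(t)$ decay polynomially (Lemma~\ref{lem:regular}).

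\subsection{Two-Sample Problem}

The sample sizes are indexed by $N=n+m$, with $n/N\to w\in(0,1)$. A test $A$ is a sequence of measurable maps $A_N:\X^n\times\X^m\to[0,1]$ giving the probability of accepting $H_0$. Its error probabilities and its exponent are
\[
\beta_N(P,Q)=\int A_N\,d(P_n\otimes Q_m),\qquad \alpha_N(F)=1-\beta_N(F,F),\qquad
\EA(P,Q)=\liminf_{N\to\infty}\frac{-\ln\beta_N(P,Q)}{N}.
\]
As in \cite{gcg}, the type I constraint is asymptotic and applies to each null source separately.

Fix $C\ge1$ and $\varepsilon\in[0,1)$. A function $\theta:(0,\infty)\to[0,\infty)$ is \emph{attainable} if there is one test with
\begin{align*}
\limsup_{N\to\infty}\alpha_N(F)&\le\varepsilon&&\text{for every ergodic source }F,\\
\EA(P,Q)&\ge\theta(E^*(P,Q))&&\text{for all }P,Q\in\QB_C\text{ with }0<E^*(P,Q)<\infty .
\end{align*}
If $F,P,Q$ are all restricted to i.i.d.\ sources on a finite alphabet, then Theorems 4 and 5 of \cite{gcg} say that the best such function is $\theta(r)=r$.

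\section{Results}

\subsection{Regular Nulls}

Set
\[
k=\lfloor(\ln N)^{1/3}\rfloor,\qquad b=\lfloor n/k\rfloor,\qquad b'=\lfloor m/k\rfloor,\qquad d=2^{k^2}=N^{o(1)},
\]
with $N$ large enough that $k\ge2$ and $b,b'\ge1$. Apply $\pi_k$ to every observation. Cut the two samples into $b$ and $b'$ consecutive blocks of length $k$, discarding the remainders. Let $\hP$ and $\hQ$ be the empirical distributions of these blocks, on a set of $d$ points. Our first test is
\begin{equation}\label{eq:test1}
\text{reject $H_0$ if and only if }\TV(\hP,\hQ)>1/k .
\end{equation}
It applies the shrinking threshold of \cite{zhu,gcg} to a block version of the partition statistic of Biau and Gy\"orfi \cite{biau}.

\begin{theorem}[Achievability for regular nulls]\label{thm:regular}
The test \eqref{eq:test1} has $\alpha_N(F)\to0$ for every regular $F$, uniformly over each class $\QB_C$. For every $C$ and all $P,Q\in\QB_C$, it has $\EA(P,Q)\ge E^*(P,Q)$.
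\end{theorem}

Appendix~\ref{app:regular} contains the proof. The exponent is optimal by Theorem~\ref{thm:strong} below.

\subsection{Arbitrary Ergodic Nulls}

A slowly mixing null can exceed the threshold in \eqref{eq:test1} infinitely often. To prevent this, we reject only if some alternative also fits the data well. For sources $P',Q'\in\QB_C$ on the alphabet $\{0,1\}^k$, define
\[
\Delta(P',Q')=\frac1k\Big[wD(\hP\|P'_k)+(1-w)D(\hQ\|Q'_k)\Big].
\]
For $M\in(0,\infty)$ and $\lambda\in[0,1)$, let
\[
\theta_{M,\lambda}(r)=\min\{r,\,M+\lambda r\},
\]
extended to $r=\infty$ by continuity. We call such a pair $(P',Q')$ a \emph{witness} if
\begin{equation}\label{eq:witness}
\Delta(P',Q')<\theta_{M,\lambda}\big(E^*(P',Q')\big).
\end{equation}
The second test is
\begin{equation}\label{eq:test2}
\text{reject $H_0$ if and only if }\TV(\hP,\hQ)>1/k\text{ and a witness exists.}
\end{equation}
It is a function of the finitely valued statistic $(\hP,\hQ)$, and so it is measurable.

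The idea is as follows. Under an alternative, the true pair is a witness except with a probability that already has the target exponent. Under a null $F$, the two empirical distributions are close on short windows, which forces $\Delta$ to be at least about $E^*$. Near equality requires $F$ to be close to the geometric mixture of the witness, and that mixture inherits \eqref{eq:qb}. Hence either witnesses die out, or $F$ is regular and the threshold $1/k$ is safe.

\begin{theorem}[Achievability for ergodic nulls]\label{thm:ergodic}
Fix $C\ge1$, $M\in(0,\infty)$ and $\lambda\in[0,1)$, with $\lambda=0$ if $\X$ is uncountable. The test \eqref{eq:test2} has $\alpha_N(F)\to0$ for every ergodic source $F$, and
\[
\EA(P,Q)\ge\theta_{M,\lambda}\big(E^*(P,Q)\big)\qquad\text{for all }P,Q\in\QB_C .
\]
\end{theorem}

Appendix~\ref{app:ergodic} contains the proof. The type I arguments for both tests use only the law of each sample, so those guarantees persist if the two samples depend on each other.

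The next result shows that the restrictions in Theorem~\ref{thm:ergodic} cannot be dropped.

\begin{theorem}[Converse]\label{thm:converse}
Let a test satisfy $\limsup_N\alpha_N(F)<1$ for every ergodic $F$. Let $\theta:(0,\infty)\to[0,\infty)$ be such that $\EA(P,Q)\ge\theta(E^*(P,Q))$ for all i.i.d.\ pairs with $0<E^*(P,Q)<\infty$. Then:
\begin{enumerate}
\item[(a)] $\theta(r)\le r$ for all $r$;
\item[(b)] $\limsup_{r\to\infty}\theta(r)/r<1$;
\item[(c)] if $\X$ is uncountable, then $\theta$ is bounded;
\item[(d)] there are distinct $P,Q\in\bigcup_C\QB_C$ for which $\beta_N(P,Q)$ does not tend to zero.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:converse} contains the proof. Part (d) is a variant of Ryabko's theorem \cite{ryabko}, and we include it to explain why $C$ is fixed in advance. Together, the last two theorems give our main result.

\begin{theorem}[Attainable exponents]\label{thm:main}
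Fix $C\ge1$ and $\varepsilon\in[0,1)$.
\begin{enumerate}
\item[(i)] If $\X$ is countable, $\theta$ is attainable if and only if $\theta(r)\le r$ for all $r$ and $\limsup_{r\to\infty}\theta(r)/r<1$.
\item[(ii)] If $\X$ is uncountable, $\theta$ is attainable if and only if $\theta(r)\le r$ for all $r$ and $\sup_r\theta(r)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:converse}, since $\QB_1\subseteq\QB_C$. For sufficiency in (i), choose $\lambda<1$ and $M$ with $\theta(r)\le\lambda r$ for $r>M$. In (ii), choose $\lambda=0$ and $M>\sup\theta$. In both cases $\theta\le\theta_{M,\lambda}$, and Theorem~\ref{thm:ergodic} applies.
\end{proof}

It remains to describe what happens above the optimal exponent.

\begin{theorem}\label{thm:strong}
Let $P,Q\in\QB_C$ have $E^*=E^*(P,Q)<\infty$, and let $\delta>0$. There is a source $F$ with exponentially decaying $a_F(t)$ such that, for all large $N$ and every test,
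\[
1-\alpha_N(F)\le e^{N(E^*+\delta)}\beta_N(P,Q).
\]
\end{theorem}

Appendix~\ref{app:strong} contains the proof. This $F$ is regular and ergodic. Hence $-N^{-1}\ln\beta_N(P,Q)$ converges to $E^*(P,Q)$ in Theorem~\ref{thm:regular}, and also in Theorem~\ref{thm:ergodic} whenever $E^*(P,Q)\le M$.

\begin{corollary}[Exact strong converse exponent]\label{cor:strong}
For $P,Q\in\QB_C$ and $E^*(P,Q)<r<\infty$,
\[
\min_{A:\ \EA(P,Q)\ge r}\ \sup_{F\ \mathrm{ergodic}}\ \liminf_{N\to\infty}\frac{-\ln(1-\alpha_N(F))}{N}=r-E^*(P,Q).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:strong} gives the lower bound. For equality, take the test \eqref{eq:test2} with $M>E^*$ and $\lambda=0$, and multiply its acceptance probability by $e^{-N(r-E^*)}$.
\end{proof}

For comparison, Theorem 6 of \cite{gcg} gives a lower bound on this decay rate at an i.i.d.\ null. By convexity of the function $\psi$ used there, that bound is at most $(1-w)(r-E^*)$. The larger rate in Corollary~\ref{cor:strong} uses nulls with memory, and we do not claim it for i.i.d.\ nulls.

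\section{Conclusion}

For quasi-Bernoulli alternatives with a fixed constant, we found all exponent guarantees of the form $\theta(E^*)$ that are compatible with an asymptotic type I constraint under every ergodic null. Nothing is lost below a cap, which may be chosen freely. Far above the cap, the guarantee must give up a fraction of $E^*$ on countable alphabets, although the fraction can be arbitrarily small. On uncountable alphabets it must stay bounded. We have not addressed the efficient computation of a witness, or alternatives that violate \eqref{eq:qb}, such as Markov chains with forbidden transitions.

\begin{thebibliography}{99}\small
\bibitem{zhu} S.~Zhu, B.~Chen, Z.~Chen, and P.~Yang, ``Asymptotically optimal one- and two-sample testing with kernels,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, pp.~2074--2092, 2021.
\bibitem{gcg} A.~Grootveld, B.~Chen, and V.~Gandikota, ``Asymptotically optimal tests for one- and two-sample problems,'' arXiv:2601.11727, 2026.
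\bibitem{hoeffding} W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~369--401, 1965.
\bibitem{harsha} K.~V. Harsha, J.~Ravi, and T.~Koch, ``Second-order asymptotics of two-sample tests,'' arXiv:2601.09196, 2026.
\bibitem{ramdas} A.~Ramdas, ``Log-optimal two-sample testing by betting,'' arXiv:2611.19062, 2026.
\bibitem{gutman} M.~Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, pp.~401--408, 1989.
\bibitem{astola} B.~Ryabko and J.~Astola, ``Universal codes as a basis for time series testing,'' arXiv:cs/0602084, 2006.
\bibitem{nobel} A.~B. Nobel, ``Hypothesis testing for families of ergodic processes,'' \emph{Bernoulli}, vol.~12, no.~2, pp.~251--269, 2006.
\bibitem{ryabko} D.~Ryabko, ``Discrimination between B-processes is impossible,'' \emph{J. Theoret. Probab.}, vol.~23, pp.~565--575, 2010. See also arXiv:0809.1053.
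\bibitem{biau} G.~Biau and L.~Gy\"orfi, ``On the asymptotic properties of a nonparametric $L_1$-test statistic of homogeneity,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, pp.~3965--3973, 2005.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{erven} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~3797--3820, 2014.
\bibitem{partha} K.~R. Parthasarathy, ``On the category of ergodic measures,'' \emph{Illinois J. Math.}, vol.~5, pp.~648--656, 1961.
\bibitem{cuneo} N.~Cuneo, V.~Jak\v{s}i\'c, C.-A. Pillet, and A.~Shirikyan, ``Large deviations and fluctuation theorem for selectively decoupled measures on shift spaces,'' \emph{Rev. Math. Phys.}, vol.~31, 1950036, 2019.
\bibitem{bluhm} A.~Bluhm, \'A.~Capel, P.~Gondolf, and A.~P\'erez-Hern\'andez, ``Continuity of quantum entropic quantities via almost convexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, pp.~5869--5901, 2023.
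\bibitem{barreira} L.~Barreira, ``Nonadditive thermodynamic formalism: equilibrium and Gibbs measures,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~16, pp.~279--305, 2006.
\bibitem{yao} S.~Yao, ``Weak but not strong asymptotic testability,'' arXiv:2607.26476, 2026.
\end{thebibliography}

\appendix

\section{Preparatory Results}

We quote three standard results.

\begin{fact}[{\cite[Section 11.1]{cover}}]\label{fact:types}
On $d$ points there are at most $(b+1)^d$ empirical distributions of $b$ observations. If the observations are i.i.d.\ with law $V$, the empirical distribution equals $U$ with probability at most $e^{-bD(U\|V)}$.
\end{fact}

\begin{fact}[{\cite[Theorem 21]{erven}}]\label{fact:filtration}
Restrict two laws to an increasing sequence of $\sigma$-fields. The divergences $D$ and $D_w$ of the restrictions converge to their values on the $\sigma$-field that the sequence generates.
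\end{fact}

\begin{fact}[\cite{partha}]\label{fact:generic}
The sources on a finite alphabet form a compact metrizable space under convergence of finite marginals. The ergodic sources are a dense $G_\delta$ subset.
\end{fact}

The lemmas below adapt familiar techniques. Lemmas~\ref{lem:sanov} and~\ref{lem:window} are blocking arguments of the kind used for decoupled measures \cite{cuneo}. Lemma~\ref{lem:overlap} uses almost concavity of relative entropy, as in \cite{bluhm}. Lemma~\ref{lem:gibbs} is the construction of Gibbs measures for almost additive potentials \cite{barreira}, with explicit constants.

\begin{lemma}\label{lem:regular}
Every $F\in\QB_C$ is regular, with $K=16$ and $2^{-\kappa}=1-\frac1{2C}$. Every $F$ with $a_F(t)=O(t^{-c})$ for some $c>0$ is regular. Regular sources are ergodic.
\end{lemma}

\begin{proof}
Let $v_b$ be the variance in \eqref{eq:regular}. By \eqref{eq:qb}, we can write $F_{2bk}=C^{-1}F_{bk}\otimes F_{bk}+(1-C^{-1})\Gamma$, where $\Gamma$ is a coupling of $F_{bk}$ with itself. The averages over the two halves therefore have covariance at most $(1-C^{-1})v_b$. Thus $v_{2b}\le2^{-\kappa}v_b$, and $v_{2^i}\le2^{-i\kappa}$. Split a general $b$ into distinct powers of two. Since $\kappa\le1$, Minkowski's inequality gives
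\[
b\sqrt{v_b}\le\sum_{2^i\le b}2^{i(1-\kappa/2)}\le4b^{1-\kappa/2}.
\]
The second claim follows from $v_b\le b^{-1}(1+2\sum_{t=1}^{b-1}a_F(t))$. Finally, the frequency of $B$ among $bk$ sliding windows is the mean of $k$ shifted copies of the average in \eqref{eq:regular}. It therefore converges to $F_k(B)$ in $L^2$, which implies ergodicity.
\end{proof}

\begin{lemma}\label{lem:rate}
For $P,Q\in\QB_C$, the limit $E^*=E^*(P,Q)$ in \eqref{eq:Estar} exists and satisfies
\begin{equation}\label{eq:rate}
\ell E^*-\ln C\le-\ln Z_\ell\le\ell E^*+\ln C\qquad\text{for all }\ell\ge1.
\end{equation}
Moreover, $E^*(P^{[j]},Q^{[j]})\to E^*$ as $j\to\infty$, and $E^*>0$ if $P\ne Q$.
\end{lemma}

\begin{proof}
The measures with densities $p_\ell^wq_\ell^{1-w}$ satisfy \eqref{eq:qb}, so $C^{-1}Z_\ell Z_{\ell'}\le Z_{\ell+\ell'}\le CZ_\ell Z_{\ell'}$. If $Z_1=0$, all $Z_\ell$ vanish and $E^*=\infty$. Otherwise, Fekete's lemma applied to $\ln(CZ_\ell)$ and to $\ln(Z_\ell/C)$ gives a finite limit and \eqref{eq:rate}.

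For fixed $\ell$, the quantized versions of $Z_\ell$ converge to $Z_\ell$ by Fact~\ref{fact:filtration}. Apply \eqref{eq:rate} to both pairs, and let $j\to\infty$ and then $\ell\to\infty$. This proves the convergence.

If $P\neq Q$, ergodicity provides events whose probabilities tend to $1$ under $P_\ell$ and to $0$ under $Q_\ell$. H\"older's inequality then gives $Z_\ell\to0$, so $E^*>0$ by \eqref{eq:rate}.
\end{proof}

\begin{lemma}\label{lem:sanov}
If the samples come from $P,Q\in\QB_C$, then $\Prob[\Delta(P^{[k]},Q^{[k]})\ge s]\le e^{-Ns+o(N)}$ for every fixed $s\in[0,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{eq:qb} and Fact~\ref{fact:types},
\[
\Prob[\hP=U,\ \hQ=V]\le C^{b+b'}\exp\big(-bD(U\|P_k^{[k]})-b'D(V\|Q_k^{[k]})\big).
\]
There are at most $(N+1)^{2d}=e^{o(N)}$ pairs $(U,V)$. Also $C^{b+b'}=e^{o(N)}$, $b\sim wN/k$ and $b'\sim(1-w)N/k$. Summing over the pairs with $\Delta\ge s$ proves the claim.
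\end{proof}

For a law $U$ on words of length $k$ and for $\ell\le k$, let $U^{(\ell)}$ be the average of its marginals on the $k-\ell+1$ windows of length $\ell$.

\begin{lemma}\label{lem:window}
For $P\in\QB_C$ on a finite alphabet,
\[
D(U^{(\ell)}\|P_\ell)\le\frac{\ell}{k-\ell+1}D(U\|P_k)+\ln C .
\]
\end{lemma}

\begin{proof}
Group the windows by their starting position modulo $\ell$. The $h$ windows $I$ of one group are disjoint and adjacent. Restrict $U$ and $P_k$ to their union, and use $P_{h\ell}\le C^hP_\ell^{\otimes h}$. Relative entropy against a product law is superadditive, so
\[
D(U\|P_k)\ge\sum_I\big[D(U_I\|P_\ell)-\ln C\big].
\]
Sum this over the $\ell$ groups and use convexity.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $P,Q\in\QB_C$ be sources on a finite alphabet, and let $U,V$ be laws on words of length $\ell$ with $t=\TV(U,V)<1$. Put $G=\min(U,V)/(1-t)$. Then $\TV(G,U)\le t$, and
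\[
(1-t)\big[D(G\|R_\ell)+\ell E^*(P,Q)\big]\le wD(U\|P_\ell)+(1-w)D(V\|Q_\ell)+\ln(2C).
\]
If $E^*(P,Q)=\infty$, the left side is read as $\infty$.
\end{lemma}

\begin{proof}
Write $U=(1-t)G+tU'$ for a law $U'$. This gives $\TV(G,U)\le t$. The entropy of a two-component mixture exceeds the average entropy of the components by at most $\ln2$. Hence
\[
D(U\|P_\ell)\ge(1-t)D(G\|P_\ell)-\ln2,
\]
and the same holds for $V$ and $Q_\ell$. Now use \eqref{eq:rate} and the identity
\[
wD(G\|P_\ell)+(1-w)D(G\|Q_\ell)=D(G\|R_\ell)-\ln Z_\ell,
\]
whose left side is infinite if $Z_\ell=0$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $P,Q\in\QB_C$ be sources on a finite alphabet with $E^*(P,Q)<\infty$. There is a source $S\in\QB_{C^{14}}$ with $C^{-4}R_\ell\le S_\ell\le C^4R_\ell$ for all $\ell$.
\end{lemma}

\begin{proof}
By the proof of Lemma~\ref{lem:rate}, the laws $R_\ell$ satisfy \eqref{eq:qb} with constant $C^2$. Cutting at the two ends of a window shows that every length-$\ell$ window marginal of $R_L$ lies between $C^{-4}R_\ell$ and $C^4R_\ell$. So does their average $R_L^{(\ell)}$.

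Choose a sequence $L\to\infty$ along which $R_L^{(\ell)}$ converges to some $S_\ell$ for every $\ell$. Both length-$\ell$ window marginals of $R_L^{(\ell+1)}$ are within $O(1/L)$ of $R_L^{(\ell)}$. The limits are therefore the marginals of a stationary law $S$. It satisfies \eqref{eq:qb} with constant $C^4\cdot C^2\cdot C^8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

\subsection{Type I Error}

Summing \eqref{eq:regular} in standard deviation over the $d$ cells gives $\Ex\TV(\hP,F_k^{[k]})\le\frac d2\sqrt K\,b^{-\kappa/2}$, and likewise for $\hQ$. By the triangle and Markov inequalities,
\[
\alpha_N(F)\le kd\sqrt K\,\min(b,b')^{-\kappa/2}=N^{-\kappa/2+o(1)}.
\]
This bound is uniform over $\QB_C$ by Lemma~\ref{lem:regular}.

\subsection{Type II Error}

If the test accepts, Lemma~\ref{lem:overlap} with $\ell=k$ gives
\[
\Delta(P^{[k]},Q^{[k]})\ge\Big(1-\frac1k\Big)E^*(P^{[k]},Q^{[k]})-\frac{\ln(2C)}k .
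\]
The right side tends to $E^*(P,Q)$ by Lemma~\ref{lem:rate}. Lemma~\ref{lem:sanov} then gives $\EA(P,Q)\ge s$ for every $s<E^*(P,Q)$. \qed

\section{Proof of Theorem~\ref{thm:ergodic}}\label{app:ergodic}

\subsection{Type I Error}

Let both samples come from an ergodic source $F$, and let $\Omega_N$ be the event that a witness exists. If $\Prob[\Omega_N]\to0$, then $\alpha_N(F)\to0$. We may therefore assume that
\begin{equation}\label{eq:persist}
\limsup_{N\to\infty}\Prob[\Omega_N]>0 .
\end{equation}
We will show that this forces $F\in\QB_{C^{14}}$. Since \eqref{eq:test2} rejects only when \eqref{eq:test1} does, Theorem~\ref{thm:regular} then gives $\alpha_N(F)\to0$.

By Lemma~\ref{lem:window}, every witness $(P',Q')$ satisfies, for all $\ell\le k$,
\begin{equation}\label{eq:short}
wD(\hP^{(\ell)}\|P'_\ell)+(1-w)D(\hQ^{(\ell)}\|Q'_\ell)\le\frac{k\ell}{k-\ell+1}\Delta(P',Q')+\ln C .
\end{equation}
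The right side is finite, because the inequality \eqref{eq:witness} is strict.

\medskip\noindent\textbf{Step 1: short windows converge at the full resolution $\pi_k$.}
We claim that for each fixed $\ell$,
\begin{equation}\label{eq:tvconv}
\TV(\hP^{(\ell)},F_\ell^{[k]})\to0\quad\text{and}\quad\TV(\hQ^{(\ell)},F_\ell^{[k]})\to0\qquad\text{in probability}.
\end{equation}
The two proofs are the same, so we treat $\hP$. Put $n'=n-\ell+1$ and $W_i=X_i^{i+\ell-1}$, and let $L_N$ be the empirical law of $W_1,\dots,W_{n'}$. The law $\hP^{(\ell)}$ is the empirical law of those quantized windows that lie inside a block. There are $b(k-\ell+1)=(1-o(1))n'$ of them, so $\TV(\hP^{(\ell)},L_N^{[k]})\to0$. It remains to show that $\TV(L_N^{[k]},F_\ell^{[k]})\to0$ in probability.

If $\X$ is countable, the ergodic theorem and Scheff\'e's lemma give $\TV(L_N,F_\ell)\to0$ almost surely. Quantization does not increase this distance.

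Now let $\X$ be uncountable. Then $\lambda=0$, so every witness has $\Delta<M$. We first use this to bound the information that the past carries about a window. Put $M_1=(M+1+\ln C)/w$. By \eqref{eq:short} and $P'_\ell\le C^{\ell-1}(P'_1)^{\otimes\ell}$, for large $N$ we have
\[
D\big(\hP^{(\ell)}\,\big\|\,(P'_1)^{\otimes\ell}\big)\le\ell M_1\qquad\text{on }\Omega_N .
\]
Fix $j$ and keep the first $j$ bits of each symbol. The resulting image of $\hP^{(\ell)}$ converges in probability to $F_\ell^{[j]}$ by the ergodic theorem. The divergence of a law from any product law is at least its divergence from the product of its own marginals, and the latter is continuous on a finite simplex. In view of \eqref{eq:persist}, we obtain, with $\xi_i=\pi_j(X_i)$,
\[
\sum_{i=1}^{\ell-1}I(\xi_0;\xi_{-i}^{-1})=D\big(F_\ell^{[j]}\,\big\|\,(F_1^{[j]})^{\otimes\ell}\big)\le\ell M_1\qquad\text{for all }\ell\text{ and }j .
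\]
The mutual informations in the sum are nondecreasing in $i$, so each is at most $M_1$. By the chain rule and stationarity,
\[
I(\xi_0^{\ell-1};\xi_{-j}^{-1})\le\sum_{i=0}^{\ell-1}I(\xi_i;\xi_{-j}^{i-1})\le\ell M_1 .
\]
Letting $j\to\infty$ and using Fact~\ref{fact:filtration} gives $I(W_0;X_{-\infty}^{-1})\le\ell M_1$.

The pair $(X_{-\infty}^{-1},W_0)$ therefore has a density $g$ relative to the product of its marginals. The conditional law of $W_i$ given $X_{-\infty}^{i-1}$ is $\nu_i(dz)=g(X_{-\infty}^{i-1},z)F_\ell(dz)$. Let $\bar\nu$ be the average of $\nu_1,\dots,\nu_{n'}$. For $F_\ell$-almost every $z$ we have $\Ex\,g(X_{-\infty}^{-1},z)=1$. The $L^1$ ergodic theorem for each such $z$, followed by bounded convergence in $z$, gives
\[
\Ex\TV(\bar\nu,F_\ell)=\frac12\int\Ex\Big|\frac1{n'}\sum_{i=1}^{n'}g(X_{-\infty}^{i-1},z)-1\Big|\,F_\ell(dz)\to0 .
\]
For a fixed set $B$, the variables $1\{W_i\in B\}-\nu_i(B)$ are centered and bounded by $1$. They are uncorrelated at lags of $\ell$ or more, because the $i$th is a function of $X_{-\infty}^{i+\ell-1}$ and has mean zero given $X_{-\infty}^{i-1}$. Summing over the at most $2^{k\ell}=N^{o(1)}$ cells gives
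\[
\Ex\TV(L_N^{[k]},\bar\nu^{[k]})\le2^{k\ell}\sqrt{2\ell/n'}\to0 .
\]
The last two displays prove \eqref{eq:tvconv}.

\medskip\noindent\textbf{Step 2: the data are within bounded divergence of the geometric mixture.}
By \eqref{eq:persist}, \eqref{eq:tvconv} and a diagonal choice, we can fix a subsequence of $N$, with one outcome in $\Omega_N$ for each term, along which both distances in \eqref{eq:tvconv} tend to zero for every $\ell$. Fix a witness $(P',Q')$ for each of these outcomes. From here on the argument is deterministic, and limits are taken along the subsequence.

Write $E'=E^*(P',Q')$ and $t_\ell=\TV(\hP^{(\ell)},\hQ^{(\ell)})$, so that $t_\ell\to0$. Put $G_\ell=\min(\hP^{(\ell)},\hQ^{(\ell)})/(1-t_\ell)$. Lemma~\ref{lem:overlap} and \eqref{eq:short} show that $E'<\infty$ for large $N$. With $R'_\ell$ the geometric mixtures of the witness, they also give
\begin{equation}\label{eq:key}
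(1-t_\ell)\big[D(G_\ell\|R'_\ell)+\ell E'\big]\le\frac{k\ell}{k-\ell+1}\min\{E',M+\lambda E'\}+\ln(2C^2).
\end{equation}
Taking $\ell=1$ yields $(1-t_1-\lambda)E'\le M+\ln(2C^2)$. Since $\lambda<1$, the numbers $E'$ stay bounded. Now fix any $\ell$ and bound the minimum in \eqref{eq:key} by $E'$. The terms $\ell E'$ on the two sides cancel in the limit, which leaves
\begin{equation}\label{eq:bounded}
\limsup D(G_\ell\|R'_\ell)\le\ln(2C^2)\qquad\text{for every }\ell .
\end{equation}

\medskip\noindent\textbf{Step 3: the null is quasi-Bernoulli.}
Let $S\in\QB_{C^{14}}$ be the source that Lemma~\ref{lem:gibbs} assigns to the witness. Since $R'_\ell\le C^4S_\ell$, \eqref{eq:bounded} gives $\limsup D(G_\ell\|S_\ell)\le\ln(2C^6)$.

Fix $j$ and keep the first $j$ bits of each symbol. The images of $G_\ell$ converge to $F_\ell^{[j]}$, because $\TV(G_\ell,\hP^{(\ell)})\le t_\ell$. On the alphabet $\{0,1\}^j$ the class $\QB_{C^{14}}$ is closed, and hence compact. So along a further subsequence, the images of $S$ converge to some $S^*\in\QB_{C^{14}}$. Data processing and joint lower semicontinuity give
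\begin{equation}\label{eq:limit}
D(F_\ell^{[j]}\|S^*_\ell)\le\ln(2C^6)\qquad\text{for every }\ell .
\end{equation}
Both $F^{[j]}$ and $S^*$ are ergodic. If they differed, the frequency of some word would define events with probability tending to $1$ under $F_\ell^{[j]}$ and to $0$ under $S^*_\ell$. The left side of \eqref{eq:limit} would then be unbounded. Hence $F^{[j]}=S^*\in\QB_{C^{14}}$.

This holds for every $j$. The inequalities \eqref{eq:qb} extend from the generating algebra by the monotone class theorem, so $F\in\QB_{C^{14}}$.

\subsection{Type II Error}

Let $P,Q\in\QB_C$. If \eqref{eq:test2} accepts, then either \eqref{eq:test1} accepts or $(P^{[k]},Q^{[k]})$ is not a witness. The first event has exponent at least $E^*(P,Q)$ by Theorem~\ref{thm:regular}. On the second event,
\[
\Delta(P^{[k]},Q^{[k]})\ge\theta_{M,\lambda}\big(E^*(P^{[k]},Q^{[k]})\big).
\]
The right side tends to $\theta_{M,\lambda}(E^*(P,Q))$ by Lemma~\ref{lem:rate}, and Lemma~\ref{lem:sanov} completes the proof. \qed

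\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Label two points of $\X$ as $0$ and $1$. A \emph{positive chain} is a stationary Markov chain of finite order on these two points with strictly positive transition probabilities.

\begin{lemma}\label{lem:baire}
Suppose that $\beta_N(P,Q)\to0$ for all positive chains $P,Q$ with $P_1\ne Q_1$. Then some ergodic binary source $F$ has $\limsup_N\alpha_N(F)=1$.
\end{lemma}

\begin{proof}
Each $\alpha_N$ is continuous on the space of binary sources. So for $J\ge3$ the set
\[
\mathcal O_J=\{F:\ \alpha_N(F)>1-2/J\text{ for some }N\ge J\}
\]
is open. We show that it is dense. Take a binary source $F$, an order $h$ and $\delta\in(0,1)$. For $1\le i\le J$, let $T^i$ be the i.i.d.\ source with mean $i/(J+1)$. Let $P^i$ be the Markov chain of order $h$ whose $(h+1)$-marginal is that of $(1-\delta)F+\delta T^i$. These are positive chains with distinct means.

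Their uniform mixture $\bar F$ has $\TV(\bar F_{h+1},F_{h+1})\le\delta$. Two independent samples from $\bar F$ come from different components with probability $1-1/J$. Hence $\liminf_N\alpha_N(\bar F)\ge1-1/J$, and $\bar F\in\mathcal O_J$. This proves density. By Fact~\ref{fact:generic} and Baire's theorem, some ergodic source lies in every $\mathcal O_J$.
\end{proof}

\noindent\textbf{Part (d).} This follows from Lemma~\ref{lem:baire}, since positive chains are quasi-Bernoulli.

\medskip\noindent\textbf{Part (a).} By continuity, every $r\in(0,\infty)$ equals $E^*(P,Q)$ for a binary i.i.d.\ pair. Theorem~\ref{thm:strong}, proved independently in Appendix~\ref{app:strong}, gives $\EA(P,Q)\le r$.

\medskip\noindent\textbf{Part (b).} For $s>\ln2$, let $P^s$ and $Q^s$ be the binary i.i.d.\ sources with
\[
P^s_1(0)=e^{-s/w},\qquad Q^s_1(1)=e^{-s/(1-w)} .
\]
Then $P_1^s(1),Q_1^s(0)\ge\frac12$, and $Z_1=e^{-s}\big[Q_1^s(0)^{1-w}+P_1^s(1)^w\big]$. So $E_s=E^*(P^s,Q^s)$ lies in $[s-\ln2,s]$. It is continuous in $s$ and takes all large values.

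Suppose that $\limsup_{r\to\infty}\theta(r)/r\ge1$, and fix $\eta\in(0,1)$. We can then choose $s$ with
\begin{equation}\label{eq:choice}
\theta(E_s)>(1-\eta)s+\ln2 .
\end{equation}
Let $x,y$ be binary samples whose fractions of ones are $u$ and $v$, with $u-v\ge\eta$. Then
\[
P_n^s(x)Q_m^s(y)\ge2^{-N}\exp\Big(-\frac{n(1-u)s}{w}-\frac{mvs}{1-w}\Big)\ge e^{-N[(1-\eta)s+\ln2+o(1)]},
\]
uniformly in $x,y$. On the other hand,
\[
A_N(x,y)\,P_n^s(x)Q_m^s(y)\le\beta_N(P^s,Q^s)\le e^{-N\theta(E_s)+o(N)} .
\]
By \eqref{eq:choice}, $A_N(x,y)\to0$ uniformly over such samples. Exchanging the two letters gives the same conclusion when $v-u\ge\eta$. Since $\eta$ is arbitrary, the ergodic theorem shows that the hypothesis of Lemma~\ref{lem:baire} holds. Its conclusion contradicts the type I assumption.

\medskip\noindent\textbf{Part (c).} We construct a null from independent, slowly switching Markov chains. Slow switching is the device behind \cite{ryabko}, and products of such chains appear in \cite{yao}.

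Every uncountable standard Borel space is Borel isomorphic to $\{0,1\}^{\mathbb N}$, so we take this to be $\X$. Suppose that $\theta$ is unbounded. By (a), $\theta(E_s)$ is then unbounded in $s$. Fix $j\ge1$, and choose $s$ with $\theta(E_s)>(j+1)\ln2$. Call the first $j$ bits of a symbol its head, and the remaining bits its tail. For tails $u$ and $v$, let $f_{j,N}(u,v)$ be the maximum of $A_N(x,y)$ over the finitely many samples in which all tails of $x$ equal $u$ and all tails of $y$ equal $v$. This is a measurable function.

For $u\ne v$, consider two i.i.d.\ sources $P,Q$ whose heads are uniform and independent of their tails. Let the tails follow $P^s$ and $Q^s$ respectively, with the letters $1$ and $0$ renamed $u$ and $v$. Then $E^*(P,Q)=E_s$, and each pair of samples in the maximum has probability at least $2^{-(j+1)N}$. Hence
\[
f_{j,N}(u,v)\le2^{(j+1)N}\beta_N(P,Q)\to0 .
\]
Independent uniform tails $U,V$ differ almost surely. By bounded convergence, we can choose $N_1<N_2<\cdots$ with $\Ex f_{j,N_j}(U,V)\le1/j$.

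Let $F$ be the source whose bit coordinates are independent stationary symmetric two-state Markov chains, where the $i$th chain flips with probability $2^{-i}/N_i$ per step. Any finite set of these coordinates forms an irreducible aperiodic chain. So $F$ is mixing in the ergodic-theoretic sense, and in particular ergodic. At total sample size $N_j$, the probability that some bit beyond the $j$th flips in either sample is at most $N_j\sum_{i>j}2^{-i}/N_i\le2^{-j}$. The tails of $X_1$ and $Y_1$ are independent and uniform. Therefore
\[
1-\alpha_{N_j}(F)\le\Ex f_{j,N_j}(U,V)+2^{-j}\to0,
\]
which contradicts the type I assumption. \qed

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

We first find a law on blocks that is dominated pointwise by both $P_\ell$ and $Q_\ell$. Take $\ell\ge3$ and put $\Lambda=\ln(p_\ell/q_\ell)$, which is finite $R_\ell$-almost surely. Under $R_\ell$, both $e^{(1-w)\Lambda}$ and $e^{-w\Lambda}$ have mean at most $1/Z_\ell$. By Markov's inequality,
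\[
R_\ell\Big[-\frac{\ln(4/Z_\ell)}{w}\le\Lambda\le\frac{\ln(4/Z_\ell)}{1-w}\Big]\ge\frac12 .
\]
This interval has length $O(\ell)$ by \eqref{eq:rate}. So there is an $s$ for which $\rho=R_\ell[s\le\Lambda\le s+1]$ satisfies $1/\rho=O(\ell)$. Let $\mu$ be $R_\ell$ conditioned on this event. Then $\mu\le e^uP_\ell$ and $\mu\le e^vQ_\ell$, where
\[
u=-(1-w)s-\ln(\rho Z_\ell),\qquad v=w(s+1)-\ln(\rho Z_\ell).
\]
Both $u$ and $v$ are nonnegative, since $\mu$ is a probability law. The parameter $s$ cancels in their weighted sum:
\begin{equation}\label{eq:uv}
wu+(1-w)v=w(1-w)-\ln(\rho Z_\ell)\le\ell E^*+O(\ln\ell).
\end{equation}

Next we concatenate these blocks into a source. Take the stationary Markov chain on $\{1,\dots,\ell\}$ that moves from $i$ to $i+1$ for $i<\ell-1$, from $\ell-1$ to $\ell$ or to $1$ with equal probability, and from $\ell$ to $1$. It is irreducible and aperiodic. At each visit to $1$, draw a new independent block from $\mu$. In state $i$, output the $i$th symbol of the current block. Let $F$ be the law of the output.

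Given the chain, $X_{-\infty}^0$ and $X_t^\infty$ are independent for $t\ge\ell$. Their conditional laws depend only on the chain up to time $0$ and from time $t$ on, respectively. Since the chain mixes exponentially fast, $a_F(t)$ decays exponentially.

Given the chain, the law of $X^n$ is a product of at most $n/(\ell-1)+2$ window marginals of $\mu$. Each factor is at most $e^u$ times the corresponding marginal of $P$. Join the factors using the lower bound in \eqref{eq:qb}, and average over the chain. The same argument applies to $Q$, so
\[
F_n\le(Ce^u)^{\frac n{\ell-1}+2}P_n,\qquad F_m\le(Ce^v)^{\frac m{\ell-1}+2}Q_m .
\]
By \eqref{eq:uv}, we can fix $\ell$ so large that $(\ln C+wu+(1-w)v)/(\ell-1)<E^*+\delta$. For all large $N$ we then have
\[
F_n\otimes F_m\le e^{N(E^*+\delta)}P_n\otimes Q_m .
\]
Integrating $A_N$ against both sides proves the theorem. \qed

\end{document}
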